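# Manipulating Virtual Queues in Resource-Constrained Federated Learning: One Budget versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive mechanisms for federated learning often enforce the long-term computation and privacy budgets of edge nodes with virtual queues, and then read the outcome as a Stackelberg equilibrium. We determine by what factor a cloud server can exceed its Stackelberg profit by steering these queues with one payment per round. Nodes share the payment in proportion to their contributions and take the unit price as given. The server values total contribution linearly, and the queues are in the usual large-weight limit.

Let $\kappa$ be the ratio between the fastest and slowest rates at which a queue's surcharge per unit of contribution decays. With one budget per node, linear costs, no per-round capacities and bounded payments, the worst-case factor is exactly $1+\frac12\ln\kappa$. With one budget and arbitrary convex costs, it is $\Theta(1+\log\kappa)$, provided each node's resource use per unit varies by a bounded factor. Neither upper bound depends on the number of nodes. With two budgets per node and sufficiently many nodes, the factor is arbitrarily large for every $\kappa>1$.

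## I. INTRODUCTION

A device that joins a federated learning task spends computation on training and gives up privacy with every upload. Both resources are limited over the life of the task, so the device must decide how to ration them before it knows the future payments.

FEDBUD, proposed by Liu and Wang [1], models this as a Stackelberg game. The cloud server announces payments, the edge nodes share them proportionally, and each node has two long-term budgets. The game is solved with a mean-field estimator and one virtual queue per budget, following the drift-plus-penalty method [2]. This approach leaves two gaps.

1. *Different followers.* A node in the game responds to the whole payment schedule, whereas a queue responds only to past payments.
2. *Strategic leader.* The server sees the queues and controls the payments that drive them, so it can plan against them.

On the first gap, virtual queues and the closely related dual-descent pacing rules are nearly optimal when the input is exogenous and stationary [2]–[4]. These guarantees do not limit what a strategic server can earn.

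On the second gap, an optimizer can beat its Stackelberg value against common no-regret learners [5], [6]. The closest work is by Fikioris, Sivan and Tardos. They show that the proportional pacing controller, essentially a virtual queue, holds an opposing bidder to its budgeted Stackelberg value, under a condition on the value distribution [7]. They also construct a non-manipulable learner for general finite budgeted games [8]. Both results concern one learner with one budget. A federated system has many nodes, and in [1] each has two budgets.

This raises two key questions. *How much can a server gain against many virtual queues? Can the gain be removed by tuning their weights?*

There are three challenges. The server's control problem has one dimension per queue. Its benchmark is itself a schedule, since varying the price can pay off even against far-sighted nodes. Finally, two queues at one node interact through the node's choice of training configuration.

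Our contributions, for price-taking nodes, a linear server value and large queue weights, are as follows.

- For one budget, uncapacitated linear nodes and bounded payments, the worst-case gain is exactly a factor $1+\frac12\ln\kappa$, where $\kappa$ is the spread of queue speeds. An on/off payment schedule approaches this factor.
- For one budget and arbitrary convex costs, the worst-case factor is $\Theta(1+\log\kappa)$ when each node's resource use per unit varies by a bounded factor.
- For two budgets, the factor is unbounded even when all speeds are arbitrarily close to each other.

Using price cycles to separate customers of different patience is a classical idea [9], [10], and queue speed plays the role of patience here. Our proofs also use the equal-revenue distribution from auction theory and a stopping-scale argument in the style of Calderón and Zygmund [11].

## II. PROBLEM FORMULATION AND ANALYSIS

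### A. Federated Learning with Long-Term Budgets

There are $N$ edge nodes and $T$ rounds. In each round, node $k$ selects a *plan* $(s,x,c)\in\mathcal P_k$. Here $s\ge0$ is its contribution, $x\in\mathbb R_+^m$ is its use of $m$ resources, and $c\ge 0$ is its cost. Its budget for resource $i$ is $\rho_{k,i}>0$ per round on average.

**Assumption 1.** Each $\mathcal P_k$ is compact and convex and contains $0$. Every nonzero plan has $s>0$ and $c>0$.

A convex cost function is represented by the convex hull of its graph.

The server announces a payment $R^t$. Node $k$ receives $s_k^tR^t/\phi^t$, where $\phi^t=\sum_j s_j^t$.

**Assumption 2.** Nodes treat $\phi^t$ as given, as with the mean-field estimator of [1]. A unit of contribution is worth $1$ to the server, and the unit price $p^t=R^t/\phi^t$ lies in $[0,1]$.

Any price, together with plans that are optimal at that price, is a mean-field fixed point for $R^t=p^t\sum_k s_k^t$. We therefore describe the server's choice by its *margin* $u^t=1-p^t$. At margin $1$ nothing is sold. Write $w=s-c$ for the surplus of a plan, so that the node's utility in a round is $w-u^ts$.

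### B. Virtual Queues and Their Speeds

Node $k$ has a weight $\gamma_k>0$ and keeps the queues

$$Q_{k,i}^{t+1}=\big[Q_{k,i}^t+x_{k,i}^t-\rho_{k,i}\big]_+,\qquad Q_{k,i}^0=0. \tag{1}$$

With $\lambda_k^t=Q_k^t/\gamma_k$, the drift-plus-penalty rule selects a plan that maximizes

$$w-u^ts-\lambda_k^t\cdot x. \tag{2}$$

Thus queue $i$ adds a surcharge of $\lambda_{k,i}x_i/s$ to each unit of contribution. Until the queue empties, each idle round lowers this surcharge by

$$\frac{\rho_{k,i}\,x_i}{\gamma_k\,s}.$$

We call this quantity a *speed*.

**Assumption 3.** The speeds of all nodes, resources and nonzero plans lie in an interval $[v,\kappa v]$ with $v>0$. The speeds of any single node differ by a factor of at most $\iota\le\kappa$.

A node with a sufficiently long queue stops selling. The queues are therefore bounded, and the budgets hold in the long run.

We retain the sharing rule, mean-field response and queue rule of [1]. Assumptions 2 and 3 exclude its particular nonlinear accuracy loss and logarithmic score, and our theorems make no claim about those choices.

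## III. GAME FORMULATION

### A. Profit Optimization of Cloud Server

Against queue-driven nodes, the server's value is

$$\Pi_Q=\limsup_{\gamma\to\infty}\ \limsup_{T\to\infty}\ \sup_{u^0,\dots,u^{T-1}}\ \frac1T\sum_{t<T}u^t\sum_k s_k^t .$$

Here $\gamma\to\infty$ means that all weights are multiplied by a common factor that tends to infinity. This is the standard regime for drift-plus-penalty, and it leaves $\kappa$ and $\iota$ unchanged.

### B. Utility Optimization of Edge Nodes

A far-sighted node sees the whole schedule and maximizes its utility subject to its budgets. Only the frequencies of the margins matter to it. We represent them by a finitely supported distribution $\pi$, and the node solves

$$\max\ \mathbb E_\pi[w-us]\quad\text{subject to}\quad \mathbb E_\pi[x]\le\rho_k .$$

The zero plan is strictly feasible, so there is a multiplier $\lambda^*\ge0$ such that every best response satisfies

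$$\text{its plan at margin }u\text{ maximizes }w-us-\lambda^*\!\cdot x,\qquad \lambda_i^*>0\ \Rightarrow\ \mathbb E_\pi[x_i]=\rho_{k,i}. \tag{3}$$

We will also use the following observation. Suppose a node sells $M\ge1$ units at every margin below some threshold, at most $M$ at the threshold, and nothing above it. Suppose the threshold is at most $a$ and average sales are at most $1$. The sales then occupy the lowest quantiles of $\pi$. If $U$ is the quantile function of $\pi$, the server's profit from them is at most

$$M\int_0^{1/M}U(q)\,\mathbf 1\{U(q)\le a\}\,dq. \tag{4}$$

### C. Stackelberg Game Formulation

In Stage I the server commits to $\pi$, and in Stage II far-sighted nodes respond. The server's Stackelberg value is

$$\Pi_S=\sup_\pi\ \mathbb E_\pi\Big[u\sum_k s_k\Big].$$

The suprema defining $\Pi_Q$ and $\Pi_S$ also range over ties. We call $\Pi_Q/\Pi_S$ the *manipulation ratio*.

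## IV. METHODOLOGY

### A. One Budget with Linear Costs

A *linear node* has the plans $\{(s,s,c_ks):s\ge0\}$, where $0<c_k<1$. Its speed is $v_k=\rho_k/\gamma_k$. In this subsection, compactness is replaced by a cap $R^t\le\bar R$, where $\bar R\ge\sum_k\rho_k$ is an arbitrary finite number.

Put $a_k=1-c_k$. A far-sighted linear node sells only at the lowest margin offered, so a constant margin is optimal:

$$\Pi_S=\max_u\ u\sum_{k:\,a_k\ge u}\rho_k. \tag{5}$$

**Theorem 1.** *Under Assumption 2, the supremum of $\Pi_Q/\Pi_S$ over all finite systems of linear nodes with speed ratio at most $\kappa$, and over all payment caps, is*

$$1+\tfrac12\ln\kappa .$$

The proof is in Appendix A. The following schedule approaches the supremum.

> **Algorithm 1: Pulsed payment** (pause length $L$)
> 1. Pay $\bar R$ in each round, as long as some node accepts a positive margin.
> 2. Pay nothing for $L$ rounds.
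> 3. Return to step 1.

A pulse fills the queues and drives the margin to zero. During the pause, fast queues recover further than slow ones. The next pulse therefore buys from different nodes at different average prices, although all nodes face the same price in each round.

### B. One Budget with General Costs

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions 1–3 with $m=1$,*

$$\Pi_Q\le C\,\iota^4\,(1+\log_2\kappa)\,\Pi_S .$$

*There are such systems with $\iota=1$ whose ratio is arbitrarily close to, or above, $1+\frac12\ln\kappa$.*

The proof is in Appendix B. From any payment schedule it builds a family of Stackelberg strategies, one for each time. A single family recovers a fixed fraction of the profit from every node of comparable speed, whatever that node's costs are. We have not optimized $C$.

### C. Two Budgets

**Theorem 3.** *For every $\kappa>1$ and every $D>0$, there is a finite system satisfying Assumptions 1–3 with $m=2$ such that $\Pi_Q>D\,\Pi_S$. Each node has only two training configurations, each with a linear cost and a per-round capacity.*

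The proof is in Appendix C. Rare rounds at margin zero hold the sum of a node's two queues fixed. Their difference then acts as a hidden queue, whose speed can be far below the speeds of the two real ones.

### D. Consequences for Choosing Weights

For linear nodes, choosing $\gamma_k$ proportional to $\rho_k$ removes the server's gain. For general one-budget nodes, any tuning with $\kappa\le2$ limits the gain to an absolute constant. By Theorem 3, the same condition gives no bound with two budgets.

The lower bounds also hold when all nodes have the same weight, as in [1]. A node $(\mathcal P,\rho,\gamma)$ can be replaced by $r$ copies of $(\mathcal P/r,\rho/r,\gamma/r)$ without changing its speeds, $\Pi_S$, or the profit guaranteed by our schedules. Our examples can be chosen with rational weight ratios, and splitting then makes all weights equal.

## V. CONCLUSION

For price-taking nodes and a server with linear value, we have measured how far virtual queues can depart from the Stackelberg game they are meant to implement. With one budget, the server's gain is controlled by the spread of queue speeds, and for linear nodes we found its exact worst case. With two budgets, no bound in terms of that spread exists for any $\kappa>1$. The best dependence on $\iota$, nonlinear server values and price-anticipating nodes remain open.

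## APPENDIX A: PROOF OF THEOREM 1

Fix margins $u^0,\dots,u^{T-1}\ge0$. For $v>0$ and real $t\in[0,T)$, define

$$e_v(t)=\min_{n\le t}\{u^n+v(t-n)\},\qquad G(v,a)=\int_0^T e_v(t)\,\mathbf 1\{e_v(t)\le a\}\,dt,$$

where $n$ ranges over rounds. Let $\bar G(a)=\sup_{v_0\le v\le\kappa v_0}G(v,a)$. This function is nondecreasing.

**Lemma 4.** $\displaystyle\int_0^\infty \bar G(a)\,\frac{da}{a^2}\le\Big(1+\tfrac12\ln\kappa\Big)T.$

*Proof.* The ordering of the numbers $u^n-vn$ changes at only finitely many values of $v$. Between consecutive such values, endpoints included, $[0,T)$ splits into fixed intervals on which $e_v=b+v\tau$. Here $\tau$ is the time since the interval began and $b\ge0$ is the margin at its start.

An interval of length $L$ contributes the following amount to $G(v,a)$:

$$\begin{cases}0,&a<b,\\ (a^2-b^2)/(2v),&b\le a<b+vL,\\ bL+vL^2/2,&a\ge b+vL.\end{cases}$$

This is continuous and piecewise smooth in $v$, with derivative at most $\frac12L^2\,\mathbf 1\{a\ge vL\}$. Therefore

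$$\bar G(a)\le G(v_0,a)+\int_{v_0}^{\kappa v_0}\sum_{\text{intervals at }v}\tfrac12L^2\,\mathbf 1\{a\ge vL\}\,dv .$$

Integrate against $da/a^2$. The first term gives $T$. For each $v$, the sum gives $\sum L/(2v)=T/(2v)$. Integrating over $v$ proves the lemma. ∎

**Upper bound.** Let $r_k^t=a_k-\lambda_k^t$ be the highest margin that node $k$ accepts. Sales are finite, so $u^t\ge r_k^t$, with equality if $s_k^t>0$. Equation (1) becomes

$$r_k^{t+1}=\min\{a_k,\ r_k^t+v_k-s_k^t/\gamma_k\}. \tag{6}$$

Since $s_k^t\le\bar R/c_k$, there is $\delta=O(1/\gamma)$ that bounds all $v_k$ and all $s_k^t/\gamma_k$. We now fix a node and drop its index.

For $n\le t$ we have $r^t\le r^n+v(t-n)$ and $r^n\le u^n$. Hence $r^t\le e_v(t)$.

Call round $t$ *busy* if $s^t>0$ or $r^t<a$. We claim that $e_v(t)\le a+\delta$ in every busy round. If $s^t>0$, then $u^t=r^t\le a$. Otherwise, let $n$ be the last earlier round with a sale. Then

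$$a>r^t\ge\min\{a,\ u^n-\delta+v(t-n)\},$$

which proves the claim.

By (6),

$$s^t\le\gamma(r^t-r^{t+1})+\rho\,\mathbf 1\{t\text{ busy}\}.$$

The server's profit from the node in round $t$ is $[r^t]_+s^t$. With $F(r)=[r]_+^2/2$, convexity and smoothness give

$$0\le [r^t]_+(r^t-r^{t+1})-\big(F(r^t)-F(r^{t+1})\big)\le\delta^2/2. \tag{7}$$

On $[t,t+1)$, the function $e_v$ lies between $e_v(t)$ and $e_v(t)+\delta$. Summing over rounds, the profit from this node is therefore at most

$$\rho\,G(v,a+2\delta)+O(\gamma)+O(T/\gamma).$$

Put $a_k'=a_k+2\delta$ and $\Pi'=\Pi_S+2\delta\sum_k\rho_k$. By (5), for all $u>0$,

$$\sum_{k:\,a_k'\ge u}\rho_k\le\frac{\Pi'}u=\Pi'\int_u^\infty\frac{da}{a^2}.$$

Take $v_0=\min_k v_k$. Since $\bar G$ is nondecreasing, integrating this inequality over its superlevel sets gives

$$\sum_k\rho_k\bar G(a_k')\le\Pi'\int_0^\infty\bar G(a)\,\frac{da}{a^2}\le\Big(1+\tfrac12\ln\kappa\Big)\Pi'T .$$

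Divide by $T$, let $T\to\infty$, and then let $\gamma\to\infty$.

**Lower bound.** Fix $q>1$. For $k=1,\dots,N$, set

$$a_k=\tfrac12q^{1-k},\qquad \rho_1=\frac1{a_1},\qquad \rho_k=\frac1{a_k}-\frac1{a_{k-1}}\quad(k\ge2).$$

Then $\Pi_S=1$ by (5). Put $a_*=1/(2\kappa)$, and choose the weights so that $v_k=\max\{a_k,a_*\}/L$. The speed ratio is at most $\kappa$, and $L\to\infty$ is the large-weight limit.

Run Algorithm 1 with $\bar R>\sum_k\rho_k$. We always have $r_k\ge-\delta$, and $v_kL\ge a_k$. Each pulse therefore starts with $r_k\ge a_k-\delta$ and ends with $r_k\le0$.

Equation (6) gives $s_k^t\ge\gamma_k(r_k^t-r_k^{t+1})$. By (7), one pulse earns from node $k$ at least

$$\gamma_kF(a_k-\delta)=\frac{L\rho_ka_k^2}{2\max\{a_k,a_*\}}-O(1).$$

At least $\bar R$ units are sold in every round of a pulse. By (6) and $\gamma_ka_k\le\rho_kL$, its length $\Delta$ satisfies

$$\bar R\Delta\le(L+\Delta)\sum_k\rho_k+O(1).$$

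Let $L\to\infty$ and then $\bar R\to\infty$. Pulses occupy a vanishing fraction of the time, and the guaranteed profit per round tends to

$$\sum_k\frac{\rho_ka_k^2}{2\max\{a_k,a_*\}}.$$

As $N\to\infty$ and then $q\downarrow1$, this tends to

$$\frac12+\int_0^{1/2}\frac{da}{2\max\{a,a_*\}}=1+\frac12\ln\kappa .\qquad∎$$

## APPENDIX B: PROOF OF THEOREM 2

**Step 1: Normalization.** Group the nodes according to the dyadic range containing the infimum of their speeds. There are at most $1+\log_2\kappa$ groups. Within a group, all speeds lie in $[\nu,h\nu]$ for some $\nu$, where $h=2\iota$. Every node yields nonnegative profit under every $\pi$. It therefore suffices to bound the profit from one group by $O(h^4)\Pi_S$.

Measure margins in units of $\nu$. For each node, put $y=x/\rho$ and $\ell=Q/\rho$, and divide (2) by $\rho^2/\gamma$. After rescaling $s$ and $w$, the node maximizes $w-us-\ell y$ over plans with $s\le y\le hs$. Its budget is $1$, and

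$$\ell^{t+1}=[\ell^t+y^t-1]_+ .$$

Set $y^t=\ell^t=0$ for $t<0$. Writing $Y[t,n)=\sum_{t\le j<n}y^j$, we have

$$\ell^n\ge\ell^t+Y[t,n)-(n-t). \tag{8}$$

Let $z_{\min}\ge1$ be a power of two that bounds $y$ for all nodes. It does not depend on the weights. A node sells only when $\ell\le1/\nu$. Hence all margins and queues are at most $\bar z=1/\nu+z_{\min}$.

**Lemma 5.** *Let $(s,y)$ be optimal at $(u,\ell)$ and let $(s',y')$ be optimal at $(u',\ell')$. Put $\alpha=u-u'$ and $\beta=\ell-\ell'$. Then $y'\ge y/(2h)$ in each of the following cases:*

1. *$\alpha>0$ and $\beta\ge-\alpha/(2h)$;*
2. *$\beta>0$ and $\alpha\ge-\beta/2$.*

*Proof.* Adding the two optimality inequalities gives $\alpha s'+\beta y'\ge\alpha s+\beta y$. In the first case,

$$(\alpha+\beta)y'\ge(\alpha/h+\beta)y\ge(\alpha+\beta)y/(2h),$$

and $\alpha+\beta>0$. In the second case we may assume $\alpha\le0$, since otherwise the first case applies. Then $\beta y'\ge\beta y/2$. ∎

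**Step 2: A family of Stackelberg strategies.** A *scale* is a power of two in $[z_{\min},\bar z]$. Call round $n$ *large* if $u^n\ge11hz_{\min}$. The other rounds yield $O(\nu)$ each in the original units, which vanishes as $\gamma\to\infty$. For a large round, let $z_n$ be the scale satisfying

$$11hz_n\le u^n<22hz_n. \tag{9}$$

Put $\theta=1/(2048h)$. For every scale $z\ge z_n$ and every integer $t\in[n-4z,n)$, round $n$ *deposits* mass $\theta z_n/z^2$ on margin $z$ at time $t$. The total deposit of one round is at most

$$\sum_{z\ge z_n}4\theta z_n/z\le8\theta. \tag{10}$$

Define $\pi_t$ by retaining the deposits at time $t$ in increasing order of margin, up to total mass $1$. Put any remaining mass on price zero. A margin corresponding to a negative price can also be replaced by price zero, since nothing is sold at either.

The distributions $\pi_t$ are the same for all nodes in the group.

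**Step 3: A stopping scale.** Fix a node and a large round $n$. Let $z=z(n)$ be the least power of two such that

$$z\ge z_n\quad\text{and}\quad Y[n-4z,n)\le16z. \tag{11}$$

Let $W=[n-4z,n-2z)$ and $\Lambda=\max_{t\in W}\ell^t$. If $z>z_n$, minimality gives $Y[n-2z,n)>8z$. Hence (8) yields

$$\Lambda\le\ell^n+4z\ \text{ if }z=z_n,\qquad \Lambda\le\ell^n-4z\ \text{ if }z>z_n. \tag{12}$$

In particular $z\le\bar z$, so $z$ is a scale.

Call $t\in[n-4z,n-3z)$ *good for $n$* if both of the following hold.

- **(a)** The deposits at time $t$ on margins at most $z$ have total mass at most $1$.
- **(b)** The deposits at time $t$ on margins at most $z/(44h)$, each multiplied by the value $y^{n'}$ of its depositing round $n'$, sum to at most $1/(4h)$.

Over this range of $t$, at most $5z$ rounds contribute to (a). By (10), at most $40\theta z\le z/4$ times violate (a).

All rounds contributing to (b) lie in $W$. By (10) and (11), the sums in (b) total at most $128\theta z$. Thus at most $512h\theta z=z/4$ times violate (b).

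Consequently, at least $z/2$ times are good for $n$.

**Step 4: Charging.** Round $n$ charges $2z_ny^n/z(n)$ to each of its good times. By (9), its total charge is at least $u^ns^n/(22h)$.

Let $P_t$ be the server's profit from the far-sighted version of this node under $\pi_t$. Let $\ell^*$ be its multiplier and $y^*(\cdot)$ its resource use as a function of the margin. We bound two kinds of charge to $t$.

*Charges with $\ell^*\le\Lambda+z$.* Apply Lemma 5 to $(u^n,\ell^n)$ and $(z,\ell^*)$.

- If $z=z_n$, then (9) and (12) give $\alpha\ge10hz$ and $\beta\ge-5z$.
- If $z>z_n$, then $\beta\ge3z$ and $\alpha\ge-z$.

In both cases $y^*(z)\ge y^n/(2h)$. By (a), $\pi_t$ retains the deposit of round $n$ on margin $z$. That deposit earns at least

$$\frac{\theta z_n}{z^2}\cdot z\cdot\frac{y^n}{2h^2}=\frac{\theta}{4h^2}\cdot\frac{2z_ny^n}{z}.$$

Different rounds have different deposits. Charges of this kind therefore total at most $4h^2P_t/\theta$.

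*Charges with $\ell^*>\Lambda+z$.* By (3), the far-sighted node uses its whole budget. Consider a deposit at time $t$ made by round $n'$ on a margin $z'\le z/(44h)$. We have $n'\in W$, so $\ell^*-\ell^{n'}>z$. Also $u^{n'}\le z/2$ by (9).

Lemma 5, applied to $(z',\ell^*)$ and $(u^{n'},\ell^{n'})$, gives $y^*(z')\le2hy^{n'}$. By (b), at most half the budget is used on these margins. The rest is used on margins above $z/(44h)$, so

$$P_t\ge z/(88h^2). \tag{13}$$

The rounds that charge $t$ with a given stopping scale $z$ lie in $(t+3z,t+4z]$. Applying (11) to the last of them shows that their total resource use is at most $16z+z_{\min}\le17z$. Their charges thus total at most $34z$.

Sum over the scales that occur, and apply (13) to the largest. Charges of this kind total at most $68\cdot88\,h^2P_t$.

Combining the two bounds gives

$$\sum_{n\text{ large}}u^ns^n\le O(h^4)\sum_{-4\bar z\le t<T}P_t .$$

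Return to the original units and sum over the nodes of the group. For each $t$, their total profit under $\pi_t$ is at most $\Pi_S$. Since $\bar z$ does not depend on $T$, dividing by $T$ and taking the two limits proves the upper bound.

**Tightness.** In the example of Appendix A, give node $k$ the capacity $M\rho_k$. Choose the common factor $M$ so large that Algorithm 1 never reaches a capacity. Assumptions 1–3 then hold with $\iota=1$, and the algorithm earns the same profit. Summing (4) over the nodes, each measured in units of its budget, shows that $\Pi_S$ is still $1$. ∎

## APPENDIX C: PROOF OF THEOREM 3

**Step 1: The system.** Choose a rational $\eta\in(0,\frac12]$ with $(1+\eta)^2\le\kappa$, and an integer $J>130D$. Define

$$G_j=4^jJ\quad(1\le j\le J),\qquad K=\frac2\eta\sum_{j=1}^J4^jG_j,$$

and fix an integer $n\ge K$. There are $n$ groups of $J$ nodes, indexed by $(g,j)$. Set

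$$w_g=\tfrac14K^{g-n},\qquad a_{g,j}=\eta4^{-j}w_g .$$

Since $K\ge8\cdot4^J/\eta$,

$$2w_{g'}\le2w_g/K\le a_{g,J}/4\qquad\text{whenever }g'<g. \tag{14}$$

Define frequencies and capacities by

$$f_g=(4J)^{g-n-1}\quad(0\le g\le n),\qquad M_g=J/f_g,$$

$$H_1=2G_J/f_0,\qquad H_{g+1}=2G_JK(H_g+M_g).$$

Quantities at node $(g,j)$ are counted in multiples of $b_{g,j}=1/a_{g,j}$. The node independently chooses amounts of two configurations, and its contribution is their sum.

| Configuration | Amount | Surplus per unit | Resource use per unit |
|---|---|---|---|
| Basic | $y\in[0,H_g]$ | $w_g$ | $(1,1)$ |
| Premium | $z\in[0,M_g]$ | $w_g+a_{g,j}$ | $(1+\eta,1)$ |

In these units, its budgets are $(G_j+\eta,\,G_j)$. Its weight is $\gamma_{g,j}=G_jb_{g,j}/v$.

All costs are positive, and all speeds lie in $[v,(1+\eta)^2v]$. The large-weight limit is $v\to0$. Constants in $O(\cdot)$ below may depend on every parameter of the system except $v$.

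**Step 2: $\Pi_S\le5n$.** Fix $\pi$. Group $g$ sells only at margins at most $2w_g$. Its second budgets and its capacities therefore bound the profit from it by

$$\min\big\{K,\ K(H_g+M_g)\Pr\nolimits_\pi[u\le2w_g]\big\}. \tag{15}$$

If no group yields more than $1$, we are done. Otherwise let $g_0$ be the first such group, and put $u_0=2w_{g_0}$. For every $g>g_0$, (15) and the definition of $H_g$ imply

$$H_g\Pr\nolimits_\pi[u\le u_0]\ge2G_J .$$

Consider node $(g,j)$ with $g>g_0$, and abbreviate $w=w_g$ and $a=a_{g,j}$. Its multipliers satisfy

$$\lambda_1^*+\lambda_2^*\ge w-u_0 .$$

Otherwise it would sell $H_g$ basic units at every margin up to $u_0$ and exceed its second budget.

Basic units are therefore sold only at margins at most $u_0$. Across group $g$, they earn at most $u_0\sum_jG_jb_{g,j}\le1$, by (14) and the definition of $K$.

Premium units follow a threshold rule, with threshold at most $a+u_0\le2a$. We claim that $\mathbb E[z]\le1$. If not, the first budget gives

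$$\mathbb E[y+z]\le G_j+\eta-\eta\,\mathbb E[z]<G_j,$$

so $\lambda_2^*=0$. The premium surcharge is then at least $(1+\eta)(w-u_0)$. This exceeds $w+a$, because $\eta w\ge4a$ and $u_0\le a/4$. No premium units would be sold, a contradiction.

By (4), the premium profit from group $g$ is at most

$$M_g\int_0^{1/M_g}\sum_j\frac{U(q)}{a_{g,j}}\,\mathbf 1\{U(q)\le2a_{g,j}\}\,dq\le2\sum_{i\ge0}4^{-i}<3 .$$

Thus group $g_0$ yields at most $K$, and every other group yields at most $4$. Hence $\Pi_S\le4n+K\le5n$.

**Step 3: A schedule against the queues.** Assign rounds in a fixed pattern of period $1/f_0$. One round per period has margin $0$. Group $g$ owns a fraction $f_g$ of the rounds. All remaining rounds have margin $1$.

Put $\tau_g=2Jw_g/(\eta v)$. The margin in the rounds owned by group $g$ repeats the following cycle. Durations count all rounds and are rounded to whole periods.

1. A pause of duration $3\tau_g$, with margin $1$.
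2. Stages $j=1,\dots,J$, each of duration $\tau_g/(4J)$, with margin $a_{g,j}/2$.

Fix node $(g,j)$ and again write $w=w_g$ and $a=a_{g,j}$. By (14), it sells nothing in rounds owned by higher groups. Moreover,

$$M_g\sum_{0\le g'<g}f_{g'}\le\tfrac12,\qquad M_gf_g=J. \tag{16}$$

Its average premium amount over a period is thus at most $J+\frac12$. The average is at most $\frac12$ if it sells no premium units in its own group's rounds.

**Step 4: The sum of the queues is held fixed.** Let $\sigma=\lambda_1+\lambda_2$. Before truncation at zero, the increments of $\lambda_1$ and $\lambda_2$ are

$$\frac v{G_j}\big(y+(1+\eta)z-G_j-\eta\big)\qquad\text{and}\qquad\frac v{G_j}\big(y+z-G_j\big). \tag{17}$$

If $\sigma<w$ in a round with margin $0$, the node sells $H_g$ basic units. Since $H_gf_0\ge2G_J$, this exceeds the drain of either queue over a whole period. Hence $\sigma\ge w-O(v)$ after a finite initial time.

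Basic units are sold only when $\sigma\le w$. In a period without basic sales, both queues have negative net input, because $(1+\eta)(J+\frac12)<G_j$. Over any stretch without basic sales, each multiplier therefore rises by at most $O(v)$. We conclude that eventually

$$\sigma=w+O(v). \tag{18}$$

**Step 5: The hidden queue.** Define

$$\mu=\tfrac\eta2(\lambda_1-\lambda_2+w)=\eta\lambda_1+O(v).$$

By (18), the coefficient of a premium unit in (2) is

$$a-u-\mu+O(v). \tag{19}$$

By (17), the increment of $\mu$ without truncation is

$$\frac{\eta^2v}{2G_j}(z-1)=\frac a{\tau_g}(z-1).$$

Truncation of $\lambda_2$ only lowers $\mu$. Truncation of $\lambda_1$ occurs only when $\mu=O(v)$. So whenever $\mu$ exceeds a fixed multiple of $v$, its increment is at most $a(z-1)/\tau_g$. Together with (19), this shows that eventually $\mu\le a+O(v)$ at all times.

Consider any later cycle, with $v$ sufficiently small. During the pause and the stages before $j$, the margin in the group's own rounds is at least $2a$. By (19), the node sells no premium units in those rounds.

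By (16), $\mu$ then falls at an average rate of at least $a/(2\tau_g)$ until it is $O(v)$, and it stays $O(v)$ until stage $j$ begins. The pause is long enough for this fall to finish.

During stage $j$, the average premium amount is at most $J+\frac12$. Hence throughout that stage,

$$\mu\le\frac a{\tau_g}\Big(J-\frac12\Big)\frac{\tau_g}{4J}+O(v)\le\frac a4+O(v).$$

At margin $a/2$, expression (19) is therefore positive. The node sells its full premium capacity in all of its group's rounds during this stage. The server earns at least

$$\frac a2\cdot b_{g,j}\cdot J\cdot\frac{\tau_g}{4J}-O(1)=\frac{\tau_g}8-O(1).$$

A cycle lasts $13\tau_g/4+O(1)$ rounds. Each of the $nJ$ nodes thus yields at least $1/26$ per round in the limit. Combining this with Step 2,

$$\Pi_Q\ge\frac{nJ}{26}>5nD\ge D\,\Pi_S .\qquad∎$$
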